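# Sequentialization is canonical: a Schoenberg theorem for ordered data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many kernels for sequences are computed from one table, which holds the static kernel values or the distances between the entries of two sequences. We determine what such constructions can converge to. If a function of the table is positive definite for every static kernel and has a limit under refinement of the sampling, then the limit is a signature kernel, weighted by a unique sequence of positive semi-definite matrices. Every such kernel occurs. No algebraic form and no smoothness is assumed. If the construction merely stays bounded, a signature kernel still arises as a weak limit. It separates, with at least the same margin, whatever the construction separates independently of the sampling.

Continuous functions of the Euclidean distance table that are positive definite in every dimension lead in the same way to limits of Gaussian signature kernels. As long as such a kernel stays bounded under refinement, it cannot separate two univariate series with equal endpoints independently of how they are sampled. So in this class, time warping cannot be made positive definite without losing information that it normally detects.

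## 1. Introduction

**Kernels for sequences are commonly built from a table.** Every entry of one sequence is compared with every entry of the other, and the resulting matrix is condensed into a number. String kernels, dynamic time warping, the global alignment kernel and the sequentialization of Király and Oberhauser [15] all have this form. Király and Oberhauser call their construction canonical because it converges to the inner product of signatures as the sampling becomes dense. This does not exclude that another construction converges to something better.

**Three questions** therefore remain:

- **(A)** Which **limits** can a positive definite function of the table have?
- **(B)** Can a construction without a limit **learn more** than the signature does?
- **(C)** Signatures do not see a path retrace itself, while time warping does. Is there a **positive definite form of time warping** that keeps this ability?

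We answer them by combining **Schoenberg's theorem on positivity preservers** with **Ramsey's theorem**:

- **(A)** The limits are **exactly the signature kernels** of Definition 3.3. These are also exactly the measurable, reparametrization invariant, positive definite functions of the table of two paths (Theorem 2).
- **(B)** Every construction that stays bounded under sampling has a signature kernel as a **weak limit** (Theorem 1). Compact classes of paths that it separates regardless of sampling are also separated by the kernel of [15], with the initial point added as a feature (Corollary 7.2).
- **(C)** There is **no such kernel** among the continuous functions of the distance table that stay bounded under sampling and are positive definite in every dimension (Theorem 3). Normalizing by self-similarities gives no continuous limit that sees retracing either (Theorem 4).

In short, iterated integrals appear in none of the hypotheses, and positivity and sampling force them to appear in the conclusion. We first describe the ideas informally, then discuss earlier work.

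### 1.1. The limits, and the symmetric groups

The classification is easiest to state for limits that are unchanged when either path is translated. These are the convergent series

$$
L(x,y)=\sum_{m\ge0}\ \sum_{\pi\in\mathrm{Sym}(m)}\alpha_m(\pi)
\int_{\substack{s_1<\dots<s_m\\ t_1<\dots<t_m}}\ \prod_{j=1}^m\big\langle \dot x(s_j),\dot y(t_{\pi(j)})\big\rangle\,ds\,dt, \tag{1.1}
$$

where each $\alpha_m$ is a positive definite function on the symmetric group. Here $x,y$ are the paths in the feature space of the static kernel. The kernel of [15] is the case where $\alpha_m$ is the indicator of the identity. Up to one weight per level, it is the only member of the family that matches times in increasing order only.

### 1.2. Why signatures are forced

The first step uses positivity alone. It shows that the features of degree two, for example, have the form

$$
\sum_{i,j}\nabla\sigma_i\otimes\nabla\sigma_j\otimes u(n,i,j).
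$$

The $\nabla\sigma_i$ are the increments of the sequence, and the vectors $u(n,i,j)$ depend only on the length and the positions.

The second step uses sampling. Boundedness of the kernel along paths bounds the vectors $u$. By Ramsey's theorem there is then a large set of positions on which $u(n,i,j)$ depends, approximately, only on whether $i<j$, $i=j$ or $i>j$. We sample so that almost all movement takes place at these positions. The diagonal disappears in the limit, and the two remaining sums become iterated integrals.

### 1.3. What this means for time warping

Let $x$ rise from $0$ to $1$, and let $y$ run through $0,1,0,1$. Their Fréchet distance is $1/2$, so a nearest neighbour rule for the discrete Fréchet distance tells them apart under every fine sampling. Their signatures agree. Theorem 3 gives, for each kernel in our class, arbitrarily fine samplings along which every function in its Hilbert space has the same limit on $x$ and on $y$.

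### 1.4. Prior art

Three bodies of work bear on these questions.

**Positivity of alignment kernels.** Haussler [14] introduced convolution kernels. Shin and Kuboyama [21] showed that a sum of base kernel values over a prescribed system of pairs is positive definite for all base kernels exactly when the system is transitive. Cuturi et al. [10] proved that the global alignment kernel is positive definite if $k/(1+k)$ is. The converse is due to Tanaka, as reported by Cho and Jang [9], who also refute the non-negativity conjectures of [4] for soft-DTW divergences. Further positive definite modifications appear in [15, 17]. These results concern prescribed formulas, whereas we allow arbitrary functions of the table.

**Positivity preservers.** For sequences with one entry, our two classes are the dot product kernels and the radial kernels classified by Schoenberg [19, 20] and Rudin [18]. Several variables are treated in [12]. Functions of matrices belong to the theory of non-linear completely positive maps of Ando and Choi [1], Arveson [2], and Beltiţă and Neeb [3]. Our first step is a version of their expansion theorem and is not new in substance. We prove it directly because we need it for all lengths at once, and for paths.

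**Signatures and invariants.** Hambly and Lyons [13] identified the information contained in the signature. Level-weighted and normalized signature kernels are studied in [7, 8]. The closest earlier characterization is that of Diehl, Ebrahimi-Fard and Tapia [11], who show that the polynomial time warping invariants of a sequence are its iterated sums. Theorem 1 assumes neither polynomiality nor invariance. Its use of Ramsey's theorem is borrowed from the spreading models of Brunel and Sucheston [6].

## 2. Notation for sequences, paths and tables

Let $H$ be the real space $\ell^2$, with norm $|\cdot|$ and basis $e_1,e_2,\dots$. For $0<r\le\infty$, let $B_r$ be its open ball of radius $r$. We write $[n]=\{1,\dots,n\}$. A kernel is *positive definite* if its Gram matrices are symmetric and positive semi-definite, and $\mathcal H_K$ is then its reproducing kernel Hilbert space.

All our kernels are invariant under linear isometries. They are therefore defined over every separable Hilbert space, by embedding it in $H$. We use this freely for direct sums and tensor products.

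**Definition 2.1.**

1. A *sequence* is a tuple $\sigma=(\sigma_0,\dots,\sigma_n)$ in $H$. We put $\nabla\sigma_0=\sigma_0$ and $\nabla\sigma_i=\sigma_i-\sigma_{i-1}$ for $i\ge1$. For $\mathbf i\in\{0,\dots,n\}^m$ we put $\nabla\sigma_{\mathbf i}=\nabla\sigma_{i_1}\otimes\dots\otimes\nabla\sigma_{i_m}$.
2. A *path* is an absolutely continuous map $x:[0,1]\to H$. Paths form a separable Banach space $\mathcal P$ with norm $\|x\|=|x(0)|+\int_0^1|\dot x|$. Those with values in $B_r$ form an open set $\mathcal P_r$.
3. A *partition* $s$ is a tuple $0=s_0<\dots<s_n=1$. Its $i$-th *cell* is $[s_{i-1},s_i]$, and its *mesh* is the largest cell length. We write $x(s)=(x(s_0),\dots,x(s_n))$.

**Definition 2.2.** The *tables* of two sequences are the matrices

$$
G_{\sigma\tau}=(\langle\sigma_i,\tau_j\rangle)_{i,j},\qquad D_{\sigma\tau}=(|\sigma_i-\tau_j|^2)_{i,j}.
$$

For paths, $G_{xy}$ and $D_{xy}$ are the corresponding functions on $[0,1]^2$.

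1. A *Gram rule* on $B_r$ is a positive definite kernel on the sequences in $B_r$ of the form $K(\sigma,\tau)=F(G_{\sigma\tau})$. Nothing is assumed about $F$, and it may depend on the size of the table.
2. A *distance rule* is a positive definite kernel on the sequences in $H$ of the form $K(\sigma,\tau)=F(D_{\sigma\tau})$ that is continuous in the entries of $\sigma$ and $\tau$.

Thus $F$ defines a Gram rule exactly when $F\big((k(\sigma_i,\tau_j))_{i,j}\big)$ is positive definite for every static kernel $k$, on any set, with $k(a,a)<r^2$. For a distance rule, positivity on $H$ is the same as positivity on every $\mathbb R^d$.

**Definition 2.3.** A rule $K$ is *stable* if

$$
\limsup_{\operatorname{mesh}(s)\to0}K(x(s),x(s))<\infty
$$

for every path $x$ in its domain. The bound may depend on $x$. The rule has *sampling limit* $L$ if $K(x(s),y(t))\to L(x,y)$ for all such $x,y$, as both meshes tend to zero. A rule with a sampling limit is stable.

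**Example 2.4.** The truncated sequential kernel of [15] is

$$
K^+_M(\sigma,\tau)=\sum_{m=0}^M\ \sum_{\substack{1\le i_1<\dots<i_m\\ 1\le j_1<\dots<j_m}}\langle\nabla\sigma_{\mathbf i},\nabla\tau_{\mathbf j}\rangle .
$$

It is a Gram rule with a sampling limit. The average of the entries of $G_{\sigma\tau}$ is a stable Gram rule without one. The global alignment kernel with local kernel $k/(2-k)$, for Gaussian $k$, is a distance rule [10]. It becomes stable when it is divided, for each argument, by the square root of the number of alignments of that sequence with itself.

## 3. Signature features and their kernels

**Definition 3.1.** The *signature* of $x\in\mathcal P$ consists of $S_0(x)=1$ and the tensors

$$
S_p(x)=\int_{0<t_1<\dots<t_p<1}\dot x(t_1)\otimes\dots\otimes\dot x(t_p)\,dt .
$$

We write $x\approx y$ if $x$ and $y$ have the same initial point and the same signature.

Each $S_p$ is continuous on $\mathcal P$. We use two further standard facts [15, Sections 3 and 5]. The *shuffle identity* says that a product of two signature coordinates is a fixed linear combination of signature coordinates. Also, for $\sigma=x(s)$,

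$$
\sum_{1\le i_1<\dots<i_p}\nabla\sigma_{\mathbf i}\longrightarrow S_p(x)\qquad\text{as }\operatorname{mesh}(s)\to0. \tag{3.1}
$$

For a path in a line, $S_p(x)=(x(1)-x(0))^{\otimes p}/p!$. So for univariate paths, $x\approx y$ just means that the endpoints agree.

**Lemma 3.2.** Let $\varphi$ be a $C^1$ map between separable Hilbert spaces. Then $x\mapsto\varphi\circ x$ is continuous for $\|\cdot\|$, and $x\approx y$ implies $\varphi\circ x\approx\varphi\circ y$.

*Proof.* If $x_n\to x$, then $\varphi'(x_n(t))\to\varphi'(x(t))$ uniformly in $t$, because $x$ has compact range. This gives continuity.

Projections onto the first $d$ coordinates preserve $\approx$ and converge pointwise to the identity of $\mathcal P$. So for the second claim we may take $x,y$ in $\mathbb R^d$. A signature coordinate of $\varphi\circ x$ involves finitely many components of $\varphi$, and we approximate these by polynomials in $C^1$ on a large ball. For polynomial $\varphi$, repeated use of the shuffle identity writes that coordinate as a linear combination of signature coordinates of $x$, with coefficients depending only on $x(0)$. ∎

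A general limit may reorder the factors of a signature tensor, and may use the initial point.

**Definition 3.3.** Let $W_m$ be the set of words $w=(w_1,\dots,w_p)$, $0\le p\le m$, with distinct letters from $[m]$. Permutations of $[m]$ act on words letter by letter. Put

$$
S_w(x)=\int_{0<t_1<\dots<t_p<1}z_1\otimes\dots\otimes z_m\,dt,\qquad z_{w_j}=\dot x(t_j),\quad z_l=x(0)\ \text{ for } l\notin w .
$$

A *weight* is a sequence $A=(A_m)_{m\ge0}$ of positive semi-definite matrices indexed by $W_m$, with $A_m(\pi v,\pi w)=A_m(v,w)$ for all permutations $\pi$. We call

$$
K_A(x,y)=\sum_{m\ge0}\ \sum_{v,w\in W_m}A_m(v,w)\,\langle S_v(x),S_w(y)\rangle \tag{3.2}
$$

a *signature kernel* on $\mathcal P_r$ if the series converges for all $x,y\in\mathcal P_r$.

For scalar functions $f=(f_1,\dots,f_m)$, let $I_w(f)$ be the coefficient of $e_1\otimes\dots\otimes e_m$ in $S_w(\sum_l f_le_l)$. For $w$ of length $p$, define test functions $f^w$ as follows. If $l\notin w$, then $f^w_l\equiv1$. The function $f^w_{w_j}$ rises linearly from $0$ to $1$ on $[(j-1)/p,j/p]$ and is constant on either side. Then $I_v(f^w)$ equals $1$ if $v=w$, and $0$ otherwise.

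**Lemma 3.4.** A signature kernel $K_A$ is positive definite, Borel, a function of $G_{xy}$, and unchanged when an argument is replaced by an $\approx$-equivalent path. It determines $A$.

*Proof.* Write $A_m(v,w)=\langle a(v),a(w)\rangle$. The $m$-th term $K_{A,m}$ of (3.2) then has the continuous feature map $\sum_wS_w(x)\otimes a(w)$, which respects $\approx$. Further, $\langle S_v(x),S_w(y)\rangle$ is an integral of products of

$$
\langle x(0),y(0)\rangle,\quad\langle\dot x(s),y(0)\rangle,\quad\langle x(0),\dot y(t)\rangle,\quad\langle\dot x(s),\dot y(t)\rangle,
$$

and $G_{xy}$ determines these almost everywhere.

For uniqueness, note that $K_{A,m}(x,y)$ is the coefficient of $\lambda^m$ in $K_A(\lambda x,y)$. By homogeneity, $K_A$ determines it on all of $\mathcal P$. Let $\varepsilon_l,\varepsilon_l'$ be independent uniform signs and put $x^w_\varepsilon=\sum_l\varepsilon_lf^w_le_l$. Then

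$$
\mathbb E\big[\varepsilon_1\cdots\varepsilon_m\,S_v(x^w_\varepsilon)\big]=\sum_{\pi:\ \pi v=w}e_{\pi(1)}\otimes\dots\otimes e_{\pi(m)} .
$$

Consequently

$$
\mathbb E\Big[\prod_l\varepsilon_l\varepsilon'_l\;K_{A,m}(x^w_\varepsilon,x^{w'}_{\varepsilon'})\Big]=\sum_\pi A_m(\pi^{-1}w,\pi^{-1}w')=m!\,A_m(w,w').\qquad∎
$$

**Example 3.5.** Let $r=\infty$ and suppose $K_A(x,y)=K_A(x-x(0),y-y(0))$. By uniqueness, $A_m$ is supported on words of length $m$, which are permutations. Hence $A_m(v,w)=\alpha_m(w^{-1}v)/m!$ for a positive definite function $\alpha_m$, and (3.2) becomes (1.1).

The functions $\alpha_m$ supported at the identity give the level-weighted kernels of [7]. The choice $\alpha_m\equiv1$ gives $\exp\langle x(1)-x(0),y(1)-y(0)\rangle$. The functions $\alpha_m(\pi)=\lambda^{\#\text{inversions}(\pi)}$, $0\le\lambda\le1$, are positive definite [5] and interpolate between this kernel and that of [15].

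## 4. Step number one: positivity forces tensor features

We rely on the following classical result.

**Theorem (Schoenberg [20], Rudin [18]).** Let $0<\theta\le\infty$ and $h:(-\theta,\theta)\to\mathbb R$. Suppose that $(h(t_{pq}))$ is positive semi-definite for every positive semi-definite matrix $(t_{pq})$, of any size, with entries in $(-\theta,\theta)$. Then $h$ is given on $(-\theta,\theta)$ by a power series with non-negative coefficients.

The tables $G_{xy}$ of a fixed shape form a vector space, since $G_{xy}+G_{x'y'}=G_{x\oplus x',\,y\oplus y'}$.

**Lemma 4.1.** Let $K(x,y)=F(G_{xy})$ be positive definite, either on the sequences in $B_r$ or on $\mathcal P_r$. Then $K=\sum_{m\ge0}K_m$, where $K_m(x,y)=F_m(G_{xy})$ is defined without restriction on the norms, and:

1. $K_m$ is positive definite;
2. on the tables of each shape, $F_m$ is the diagonal of a symmetric $m$-linear form $\widetilde F_m$;
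3. $K_m(Tx,Tx)\le K_m(x,x)$ for every linear contraction $T$.

*Proof.* See Appendix A. ∎

**Proposition 4.2.** For every Gram rule $K$ there are separable Hilbert spaces $E_m$ and vectors $u_m(n,\mathbf i)\in E_m$ such that $K(\sigma,\tau)=\langle\Phi(\sigma),\Phi(\tau)\rangle$, where

$$
\Phi(\sigma)=(\Phi_m(\sigma))_{m\ge0}\in\mathcal E:=\bigoplus_{m\ge0}H^{\otimes m}\otimes E_m,\qquad
\Phi_m(\sigma)=\sum_{\mathbf i\in\{0,\dots,n\}^m}\nabla\sigma_{\mathbf i}\otimes u_m(n,\mathbf i). \tag{4.1}
$$

*Proof.* Let $\vartheta^{n,i}\in\mathbb R^{n+1}$ be the step vector whose entry $j\in\{0,\dots,n\}$ is $\mathbb 1(j\ge i)$. For sequences with last indices $n$ and $n'$,

$$
G_{\sigma\tau}=\sum_{i,j}\langle\nabla\sigma_i,\nabla\tau_j\rangle\,\vartheta^{n,i}\otimes\vartheta^{n',j}.
$$

By multilinearity, $K_m(\sigma,\tau)=\sum_{\mathbf i,\mathbf j}\langle\nabla\sigma_{\mathbf i},\nabla\tau_{\mathbf j}\rangle\,b(n,\mathbf i;n',\mathbf j)$, with

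$$
b(n,\mathbf i;n',\mathbf j)=\widetilde F_m\big(\vartheta^{n,i_1}\otimes\vartheta^{n',j_1},\dots,\vartheta^{n,i_m}\otimes\vartheta^{n',j_m}\big).
$$

Consider the sequences $\sigma^{n,\mathbf i,\varepsilon}=\sum_l\varepsilon_l\vartheta^{n,i_l}e_l$ with random signs. The table of two of them is $\sum_l\varepsilon_l\varepsilon_l'\,\vartheta^{n,i_l}\otimes\vartheta^{n',j_l}$, so

$$
m!\,b(n,\mathbf i;n',\mathbf j)=\mathbb E\Big[\prod_l\varepsilon_l\varepsilon'_l\;K_m\big(\sigma^{n,\mathbf i,\varepsilon},\sigma^{n',\mathbf j,\varepsilon'}\big)\Big].
$$

Since $K_m$ is positive definite, $b$ is a positive definite kernel on the countable set of pairs $(n,\mathbf i)$. Let $u_m$ be a feature map for it. ∎

## 5. Step number two: sampling forces signatures

### 5.1. Making the coefficients depend on order alone

**Lemma 5.1.** If a Gram rule is stable, then $C_m:=\sup_{n,\mathbf i}|u_m(n,\mathbf i)|$ is finite for every $m$.

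*Proof.* Suppose that $M_k=|u_m(n_k,\mathbf i^k)|\to\infty$. Then $n_k\to\infty$. For large $k$, take a partition $t^k$ with $n_k$ cells as follows. The cells numbered by non-zero entries of $\mathbf i^k$ have length $1/\log M_k$, and the others share the remaining length equally. The meshes tend to zero.

For $f_1,\dots,f_m\in C^\infty[0,1]$ and $x=\sum_lf_le_l$, let $\Lambda_k(f)\in E_m$ be the coefficient of $e_1\otimes\dots\otimes e_m$ in $\Phi_m(x(t^k))$. The maps $\Lambda_k$ are continuous and $m$-linear. Stability along a small multiple of $x$ shows that they are pointwise bounded. The uniform boundedness principle for Fréchet spaces gives $C$ and $N$ with

$$
|\Lambda_k(f)|\le C\prod_l\|f_l\|_{C^N}\qquad\text{for all }k .
$$

Take $f_l\equiv1$ if $i^k_l=0$. Otherwise let $f_l$ be a rescaled smooth step from $0$ to $1$ across cell $i^k_l$. Then $\Lambda_k(f)=u_m(n_k,\mathbf i^k)$. Hence $M_k\le C'(\log M_k)^{Nm}$, a contradiction. ∎

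For $w\in W_m$ of length $p$ and $Q=\{q_1<\dots<q_p\}\subset[n]$, let $\mathbf i(w,Q)$ be the multi-index with $q_j$ in position $w_j$ and zeros elsewhere. Every multi-index without a repeated non-zero entry has exactly one such representation.

**Lemma 5.2.** For a stable Gram rule there are integers $n_k>k$, sets $J_k\subset[n_k]$ of size $k$, and vectors $a_m(w)\in E_m$ such that

$$
\max_{Q\subset J_k,\ |Q|=p}\big|\langle u_m(n_k,\mathbf i(w,Q))-a_m(w),\xi\rangle\big|\longrightarrow0 \tag{5.1}
$$

for all $m$, all $w\in W_m$ of length $p$, and all $\xi\in E_m$. The same $n_k,J_k$ can serve countably many rules.

*Proof.* Enumerate the triples $(m,w,\xi)$ of all the rules, with $\xi$ in a countable dense subset of $E_m$. For each of the first $k$ triples, colour the $p$-element sets $Q\subset[n]$ by

$$
\big\lfloor k\,\langle u_m(n,\mathbf i(w,Q)),\xi\rangle\big\rfloor .
$$

By Lemma 5.1, the number of colours is bounded independently of $n$. Applying the finite Ramsey theorem $k$ times gives an $n=n_k>k$ and a set $J_k$ of size $k$ on which all these colourings are constant. The corresponding inner products then vary by at most $1/k$ on $J_k$.

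Pass to a diagonal subsequence along which they converge for every triple. Renumber it, and shrink the sets so that again $|J_k|=k$. By density and Lemma 5.1, the convergence holds for every $\xi\in E_m$, uniformly in $Q$. The limit is a bounded linear functional of $\xi$, and this defines $a_m(w)$. ∎

### 5.2. The signature kernel inside a stable rule

**Theorem 1.** Let $K$ be a stable Gram rule on $B_r$. There are partitions $s^k$ with mesh tending to zero, and a signature kernel $K_A$ on $\mathcal P_r$, with the following property. For every $x\in\mathcal P_r$, the vectors $K(x(s^k),\cdot)$ converge weakly in $\mathcal H_K$ to a vector $\Psi(x)$, and

$$
\lim_{k\to\infty}\lim_{l\to\infty}K\big(x(s^k),y(s^l)\big)=\langle\Psi(x),\Psi(y)\rangle=K_A(x,y).
$$

In particular, $x\approx y$ implies $\Psi(x)=\Psi(y)$. The same partitions can serve countably many rules.

*Proof.* Take $n_k,J_k$ from Lemma 5.2. For $k\ge2$, let $s^k$ have $n_k$ cells. Those numbered by $J_k$ have length $(1-1/k)/k$, and the others share the remaining length $1/k$.

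Fix $x\in\mathcal P_r$ and put $\sigma=x(s^k)$. Then $\sum_{i\ge0}|\nabla\sigma_i|\le\|x\|$, and absolute continuity gives

$$
\beta_k:=\sum_{i\in[n_k]\setminus J_k}|\nabla\sigma_i|+\max_{i\ge1}|\nabla\sigma_i|\longrightarrow0 .
$$

Pairing the last factor of $\Phi_m(\sigma)$ with $\xi\in E_m$ yields

$$
\sum_{\mathbf i}\langle u_m(n_k,\mathbf i),\xi\rangle\,\nabla\sigma_{\mathbf i}. \tag{5.2}
$$

The multi-indices that have an entry outside $\{0\}\cup J_k$, or a repeated non-zero entry, contribute at most $m^2C_m|\xi|\,\|x\|^{m-1}\beta_k$ in norm. The others are the $\mathbf i(w,Q)$ with $Q\subset J_k$. By (5.1), replacing their coefficients by $\langle a_m(w),\xi\rangle$ changes the sum by $o(1)\|x\|^m$. Also

$$
\sum_{Q\subset J_k}\nabla\sigma_{\mathbf i(w,Q)}\longrightarrow S_w(x)
$$

by (3.1), because the sets $Q\not\subset J_k$ contribute $O(\beta_k)$. Thus (5.2) converges to $\sum_w\langle a_m(w),\xi\rangle S_w(x)$.

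By stability, $\Phi(x(s^k))$ is bounded in $\mathcal E$, and we have shown that it converges against a total set of vectors. It therefore converges weakly, to the vector with components

$$
\Psi_m(x)=\sum_{w\in W_m}S_w(x)\otimes a_m(w). \tag{5.3}
$$

The space $\mathcal H_K$ is isometric to the closed span of the $\Phi(\sigma)$, which is weakly closed. Finally, put

$$
A_m(v,w)=\frac1{m!}\sum_{\pi}\langle a_m(\pi v),a_m(\pi w)\rangle .
$$

This is a weight. Permuting tensor factors is an isometry, so $\langle S_{\pi v}(x),S_{\pi w}(y)\rangle$ does not depend on $\pi$. Hence (5.3) gives $\langle\Psi(x),\Psi(y)\rangle=K_A(x,y)$, including convergence of the series. ∎

**Remark 5.3.** Lemma 5.1 uses only smooth paths. If stability is assumed along smooth paths alone, the proof gives the conclusions of Theorem 1 for those paths.

### 5.3. The classification

**Theorem 2.** For a kernel $L$ on $\mathcal P_r$, the following are equivalent:

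1. $L$ is the sampling limit of a Gram rule on $B_r$.
2. $L$ is positive definite, Borel and a function of $G_{xy}$, and $L(x\circ\rho,y)=L(x,y)$ for every increasing smooth diffeomorphism $\rho$ of $[0,1]$.
3. $L$ is a signature kernel $K_A$.

In this case $A$ is unique and $L$ is continuous.

*Proof.* Theorem 1 gives (1)⇒(3). Lemma 3.4 gives (3)⇒(2) and uniqueness.

Assume (2). By Lemma A.1 of the appendix, $L$ is continuous. An increasing piecewise linear homeomorphism $\rho$ of $[0,1]$ is a limit of smooth diffeomorphisms $\rho_j$ with $\dot\rho_j\to\dot\rho$ in $L^1$. Then $x\circ\rho_j\to x\circ\rho$ in $\mathcal P$. This is clear for smooth $x$, and follows for all $x$ because reparametrizations are isometries of $\mathcal P$. So $L$ is invariant under $\rho$ as well.

Let $\bar\sigma$ be the linear interpolation of $\sigma$ at equally spaced times, and define $K(\sigma,\tau)=L(\bar\sigma,\bar\tau)$. This is a Gram rule, since $B_r$ is convex and $G_{\sigma\tau}$ determines $G_{\bar\sigma\bar\tau}$.

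Let $x^s$ interpolate $x$ linearly at the times $s$. By invariance, $K(x(s),y(t))=L(x^s,y^t)$. The derivative of $x^s$ is the cell-wise average of $\dot x$, so $x^s\to x$ in $\mathcal P$ as the mesh tends to zero. Continuity of $L$ now gives (1). ∎

## 6. Alignment kernels seen through their distance tables

Alignment methods are usually written in terms of Euclidean costs, and need not be positive definite for arbitrary static kernels. Schoenberg [19] showed that continuous radial kernels on Hilbert space are mixtures of Gaussians. The next theorem is a counterpart for ordered data.

Let

$$
\psi(a)=e^{-|a|^2/2}\bigoplus_{m\ge0}\frac{a^{\otimes m}}{\sqrt{m!}},\qquad \varphi_q(a)=\psi\big(\sqrt{2/q}\;a\big).
$$

Then $\varphi_q$ is a $C^1$ feature map of the Gaussian kernel $\exp(-|a-b|^2/q)$.

**Theorem 3.** Let $K$ be a stable distance rule. There are partitions $s^k$ with mesh tending to zero such that, for every $x\in\mathcal P$, the vectors $K(x(s^k),\cdot)$ converge weakly in $\mathcal H_K$ to a vector $\Psi(x)$. Moreover:

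1. $x\approx y$ implies $\Psi(x)=\Psi(y)$.
2. There are weights $A(p,q)$, for positive integers $p,q$, such that for all $x,y\in\mathcal P$,
$$
\langle\Psi(x),\Psi(y)\rangle=\lim_{p\to\infty}\lim_{q\to\infty}K_{A(p,q)}(\varphi_q\circ x,\varphi_q\circ y).
$$

If $K$ has a sampling limit, it equals the kernel in (2).

*Proof.* Write $K=F(D)$. Adding a number to a table means adding it to every entry.

*Reduction to Gram rules.* For rational $R>0$ and $|a|^2\le R$, put

$$
\iota_j(a)=\tfrac1{\sqrt2}\Big(a\oplus\sqrt{R-|a|^2}\;e_j\Big).
$$

For $j\ne j'$ we have $|\iota_ja-\iota_{j'}b|^2=R-\langle a,b\rangle$. Define

$$
K_R(\sigma,\tau)=F(R-G_{\sigma\tau})=K(\iota_1\sigma,\iota_2\tau).
$$

The kernels

$$
\frac1{N^2}\sum_{j,j'\le N}K(\iota_j\sigma,\iota_{j'}\tau)=\Big(1-\frac1N\Big)K_R(\sigma,\tau)+\frac1NK(\iota_1\sigma,\iota_1\tau)
$$

are positive definite and tend to $K_R$. So $K_R$ is a Gram rule on $B_{\sqrt R}$. It is stable, because $K_R(\sigma,\sigma)\le K(\iota_1\sigma,\iota_1\sigma)$ by Cauchy–Schwarz, and $\iota_1$ maps $\mathcal P_{\sqrt R}$ to paths. Apply Theorem 1 to all the $K_R$ at once. We obtain partitions $s^k$, weak limits $\Psi_R$ and weights $A^R$.

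*Writing distances as inner products.* For a positive integer $q$, put

$$
\chi_\pm(a)=\Big(\sqrt q-\frac{|a|^2}{\sqrt q}\Big)\oplus\sqrt2\,a\oplus\Big(\pm\frac{|a|^2}{\sqrt q}\Big).
$$

Then $\langle\chi_+a,\chi_-b\rangle=q-|a-b|^2$ and $|\chi_\pm a|^2=q+2|a|^4/q$. Fix a rational $\delta>0$ and a bounded set in $H$. For large $q$, the maps $\chi_\pm$ send this set into $B_{\sqrt{q+\delta}}$, and for sequences in it

$$
F(D_{\sigma\tau}+\delta)=K_{q+\delta}(\chi_+\sigma,\chi_-\tau). \tag{6.1}
$$

*Weak convergence and (1).* Fix a sequence $\tau$. By (6.1), $F(D_{x(s^k),\tau}+\delta)$ converges to a limit determined by $\Psi_{q+\delta}(\chi_+\circ x)$. By Lemma 3.2, this limit depends only on the $\approx$-class of $x$.

Comparing $\tau\oplus0$ with $\tau\oplus\sqrt\delta$, Cauchy–Schwarz gives

$$
|F(D_{\sigma\tau}+\delta)-F(D_{\sigma\tau})|^2\le2K(\sigma,\sigma)\big(F(D_{\tau\tau})-F(D_{\tau\tau}+\delta)\big).
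$$

For $\sigma=x(s^k)$, the right side tends to zero with $\delta$, uniformly in $k$, by stability and continuity. Hence $K(x(s^k),\tau)$ converges for every $\tau$, to a limit that depends only on the class of $x$. Together with stability, this proves weak convergence and (1).

*Proof of (2).* The quantity $\langle\Psi(x),\Psi(y)\rangle=\lim_k\lim_lF(D_{x(s^k),y(s^l)})$ is a function $F_\infty(D_{xy})$. By construction,

$$
F_\infty(R-G_{xy})=K_{A^R}(x,y)\qquad(x,y\in\mathcal P_{\sqrt R}). \tag{6.2}
$$

In particular, $F_\infty(D_{xy}+\delta)=K_{A^{q+\delta}}(\chi_+\circ x,\chi_-\circ y)$ on any bounded set of paths, once $q$ is large. By Theorem 2 and Lemma 3.2, this is continuous in $(x,y)$.

The derivative $\psi'(0)$ is the inclusion of $H$ as the first tensor level. Therefore

$$
x^{[q]}:=\sqrt{q/2}\,\big(\varphi_q\circ x-\psi(0)\big)\longrightarrow x\quad\text{in }\|\cdot\|\text{ as }q\to\infty. \tag{6.3}
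$$

The distance table of $x^{[q]}$ and $y^{[q]}$ is $q-q\,G_{\varphi_q\circ x,\,\varphi_q\circ y}$. So (6.2) and continuity give

$$
F_\infty(D_{xy}+\delta)=\lim_{q\to\infty}K_{A^{q+\delta}}\big(\sqrt q\,\varphi_q\circ x,\ \sqrt q\,\varphi_q\circ y\big).
$$

It remains to remove $\delta$. After an isometry, we may assume that $x$ and $y$ are orthogonal to a unit vector $v$. Translation by $\lambda v$ induces unitaries $U_\lambda$ on $\mathcal H_K$. They are strongly continuous in $\lambda$, since $K$ is continuous, and they satisfy $U_\lambda\Psi(y)=\Psi(y+\lambda v)$. Thus

$$
F_\infty(D_{xy}+\delta)=\langle\Psi(x),U_{\sqrt\delta}\Psi(y)\rangle\longrightarrow F_\infty(D_{xy})\qquad(\delta\to0).
$$

Take $\delta=1/p$ and $A(p,q)_m=q^mA^{q+1/p}_m$. ∎

Alignment kernels are often normalized as

$$
\widehat K(\sigma,\tau)=K(\sigma,\tau)\big/\sqrt{K(\sigma,\sigma)K(\tau,\tau)} .
$$

The soft-DTW divergence of [4] is a multiple of $-\log\widehat K$, with $K$ a global alignment kernel. Since $\widehat K$ uses three tables, it needs a separate statement. Stability of $K$ is not assumed.

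**Theorem 4.** Let $K$ be a distance rule with $K(\sigma,\sigma)>0$ for all $\sigma$. Suppose that $\widehat K$ has a sampling limit $L$ that is continuous on $\mathcal P\times\mathcal P$. Then $x\approx x'$ implies $L(x,\cdot)=L(x',\cdot)$.

*Proof.* See Appendix B. ∎

## 7. Consequences for learning and for noisy observations

### 7.1. What can be learnt regardless of sampling

**Definition 7.1.** A rule $K$ *separates* two sets of paths $C_+,C_-$ if there are $f\in\mathcal H_K$ and $b\in\mathbb R$ with the following property. For every $x\in C_\pm$, one has $\pm(f(x(s))-b)\ge1$ for all sufficiently fine partitions $s$.

For a stable Gram rule, the function $g(x)=\langle f,\Psi(x)\rangle=\lim_kf(x(s^k))$ then satisfies $\pm(g-b)\ge1$ on $C_\pm$. It lies in $\mathcal H_{K_A}$ and has norm at most $\|f\|$. So the signature kernel of Theorem 1 achieves at least the same margin. On compact sets, one family of rules does the work of all the others.

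**Corollary 7.2.** For compact $C_+,C_-\subset\mathcal P$, the following are equivalent:

1. Some stable Gram rule or stable distance rule separates $C_+$ and $C_-$.
2. There are no $x\in C_+$ and $y\in C_-$ with $x\approx y$.
3. For some $M$, the rule $(1+\langle\sigma_0,\tau_0\rangle)^MK^+_M(\sigma,\tau)$ separates them.

In particular, no stable rule separates two univariate paths with the same endpoints.

*Proof.* If $x\approx y$, then $f(x(s^k))$ and $f(y(s^k))$ have the same limit, by Theorem 1 or 3. This gives (1)⇒(2). The implication (3)⇒(1) is clear.

Assume (2). The coordinates of the initial point and of the signature map $C_+$ and $C_-$ to disjoint compact subsets of $\mathbb R^{\mathbb N}$. By Stone–Weierstrass, some polynomial $g$ in finitely many of them satisfies $\pm g\ge2$ on $C_\pm$. By the shuffle identity, $g$ is a finite sum of signature coordinates times polynomials in $x(0)$. Replace each signature coordinate by the corresponding sum in (3.1). For large $M$ this gives a function $f$ in the Hilbert space of the rule in (3), and $f(x(s))\to g(x)$. ∎

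For a given margin, the obstruction is already present in a finite dimension and at a finite length.

**Corollary 7.3.** Let $x\approx y$ be paths in $\mathbb R^d$, let $\gamma,\eta>0$, and let $\omega:[0,\infty)\to[0,\infty)$ be increasing. There is an $N\ge d$ with the following property. Suppose that $K=F(G)$ is positive definite on the sequences in $\mathbb R^N$ with at most $N$ entries, and satisfies $K(\sigma,\sigma)\le\omega(\sum_i|\nabla\sigma_i|)$ there. Then no $f$ with $\|f\|_{\mathcal H_K}\le1$ satisfies

$$
f(x(s))-f(y(s))\ge\gamma
$$

for all partitions $s$ with at most $N$ points and mesh at most $\eta$.

*Proof.* Otherwise there are counterexamples $(F_N,f_N)$ for all $N\ge d$. Their values at any fixed argument are bounded in terms of $\omega$, so they have a pointwise limit $(F,f)$ along a free ultrafilter. Then $K=F(G)$ is a stable Gram rule on $H$, and $K-f\otimes f$ is positive definite on the sequences in $\bigcup_N\mathbb R^N$. Hence $f$ extends to an element of $\mathcal H_K$. It satisfies the displayed inequality for all partitions of mesh at most $\eta$, which contradicts Theorem 1. ∎

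### 7.2. A barrier at Hölder exponent one half

In [15, Section 7], noisy paths are handled by higher order corrections together with probabilistic structure. Without such structure, no choice of rule can help.

**Corollary 7.4.** Let $K$ be a stable Gram rule or stable distance rule. Suppose that the bound of Definition 2.3 also holds along all $\frac12$-Hölder maps from $[0,1]$ to its domain, as it does when $K$ is bounded. Then $\Psi(x)$ depends only on $x(0)$ and $x(1)$.

*Proof.* Consider a Gram rule. Define $\Lambda_k$ as in Lemma 5.1, now with the partitions $s^k$, and apply uniform boundedness on $C^{1/2}[0,1]$. By (5.3), for Lipschitz functions $f_l$,

$$
\Big|\sum_{v\in W_m}I_v(f)\,a_m(v)\Big|\le C\prod_l\|f_l\|_{C^{1/2}} .
$$

Let $w'$ arise from $w$ by swapping the adjacent letters $w_j$ and $w_{j+1}$. In $f^w$, replace the two corresponding functions by functions $g,h$ that vanish outside the open interval $((j-1)/p,(j+1)/p)$. Then $I_w=\int g\,dh=-I_{w'}$, and all other $I_v$ vanish. Hence

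$$
|a_m(w)-a_m(w')|\;\Big|\int g\,dh\Big|\le C'\|g\|_{C^{1/2}}\|h\|_{C^{1/2}} .
$$

We use the classical lacunary example (compare [22, 16]), rescaled from $[0,1]$ to that interval:

$$
g(t)=\sum_{i=1}^N2^{-i/2}\big(\cos(2\pi2^it)-1\big),\qquad h(t)=\sum_{i=1}^N2^{-i/2}\sin(2\pi2^it).
$$

The Hölder norms are bounded in $N$, while $\int g\,dh=\pi N$. So $a_m(w)=a_m(w')$, and $a_m(w)$ depends only on the set of letters of $w$.

The sum of $S_w(x)$ over all orderings of a fixed set of letters has $x(1)-x(0)$ in those positions and $x(0)$ elsewhere. Now (5.3) proves the claim for Gram rules.

For a distance rule, the rules $K_R$ inherit the hypothesis, since $\iota_1$ is Lipschitz on smaller balls. The proof of Theorem 3 shows that $\Psi(x)$ is determined by the vectors $\Psi_{q+\delta}(\chi_+\circ x)$, and these depend only on the endpoints. ∎

**Remark 7.5 (The hypotheses are needed).** Each of the following distinguishes the zero path from the excursion $0\to1\to0$ under all fine samplings.

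1. *Without positivity:* the discrete Fréchet distance.
2. *Without the table form:* the product of the lengths of the two polygons.
3. *Without stability:* the Gram rule $nn'\sum_{i,j\ge1}\langle\nabla\sigma_i,\nabla\tau_j\rangle^2$. Its Hilbert space contains $n\sum_{i\ge1}\langle\nabla\sigma_i,e_1\rangle^2$.
4. *Without continuity of a distance rule:* the positive definite kernel $\mathbb 1(\sigma_0=\tau_0)\max_i|\sigma_i-\tau_0|\max_j|\sigma_0-\tau_j|$.

**Remark 7.6 (Scope).** The partitions in Theorems 1 and 3 are very uneven, and the weak limit may be zero. For rules without a sampling limit, the results concern what can be learnt under all samplings, and say nothing against their use on a fixed grid. Corollary 7.3 gives no explicit bound on $N$. For distance rules we obtain a limit formula rather than a unique parametrization.

## Appendix A. Power series expansion and automatic continuity

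*Proof of Lemma 4.1.* Take $x_1,\dots,x_N$ in the domain of $K$ and real numbers $c_1,\dots,c_N$. Choose $\theta>1$ with $\theta\sup|x_a|^2<r^2$ for all $a$, and put

$$
h(t)=\sum_{a,b}c_ac_b\,F(t\,G_{x_ax_b}),\qquad|t|<\theta .
$$

A positive semi-definite matrix with entries in $(-\theta,\theta)$ can be written as $t_{pq}=\langle v_p,v_q\rangle$. The objects $x_a\otimes v_p$ lie in the domain of $K$ and have tables $t_{pq}G_{x_ax_b}$. So $(h(t_{pq}))$ is positive semi-definite, and $h$ is a power series with non-negative coefficients.

Taking $N=2$ and $c=(1,\pm1)$ and subtracting gives

$$
F(tG_{xy})=\sum_{m\ge0}t^mF_m(G_{xy}),\qquad|t|\le1 .
$$

Here $F_m(G)$ is the $m$-th Taylor coefficient of $t\mapsto F(tG)$ at zero. It is defined for tables of arbitrary norm and is homogeneous of degree $m$. Non-negativity of the coefficients of $h$ is statement (1).

Next take pairs $(x_a,x_a')$, where $x_a$ and $x'_a$ have the same index set, and put

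$$
h(s,t)=\sum_{a,b}c_ac_b\,F_m\big(s\,G_{x_ax_b}+t\,G_{x'_ax'_b}\big).
$$

Apply the same argument to $K_m$ and the objects $x_a\oplus(x'_a\otimes v_p)$. It shows that $h(1,\cdot)$ is entire with non-negative coefficients. By symmetry, so is $h(\cdot,1)$. Homogeneity gives

$$
h(1,t)=t^mh(1/t,1)=O(t^m)\qquad(t\to\infty).
$$

Hence $h(1,\cdot)$ is a polynomial of degree at most $m$.

Taking $c=(1,\pm1)$ again, we see that $F_m$ is a polynomial of degree at most $m$ along every line of tables. By interpolation in each coordinate, it is a polynomial on every finite-dimensional subspace. It is homogeneous of degree $m$, so polarization gives (2).

For (3), take $N=1$, $c_1=1$, $x_1=Tx$ and $x_1'=(I-T^*T)^{1/2}x$. Then

$$
K_m(Tx,Tx)=h(1,0)\le h(1,1)=K_m(x,x).\qquad∎
$$

**Lemma A.1.** A positive definite Borel kernel on $\mathcal P_r$ of the form $K(x,y)=F(G_{xy})$ is continuous.

*Proof.* The term $K_m(x,y)$ is a limit of difference quotients of $t\mapsto K(tx,y)$. It is therefore Borel on $\mathcal P_r\times\mathcal P_r$, and by homogeneity on $\mathcal P\times\mathcal P$. By Lemma 4.1 it is a homogeneous polynomial on this Banach space, so its polarization is a Borel multilinear form. On Banach spaces, Borel linear functionals are continuous, and so are separately continuous multilinear forms. Hence $K_m$ is continuous.

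Let $x_n\to x$ in $\mathcal P_r$. Choose $\lambda>1$ with $\lambda x\in\mathcal P_r$, and $\mu>0$ with $\lambda^{-2}+\mu^{-2}=1$. After passing to a subsequence, $\sum_n\|x_n-x\|$ is so small that

$$
z=\lambda x\oplus\bigoplus_n\mu(x_n-x)
$$

lies in $\mathcal P_r$. The contraction $(a,b_1,b_2,\dots)\mapsto a/\lambda+b_n/\mu$ sends $z$ to $x_n$. Thus $K_m(x_n,x_n)\le K_m(z,z)$ for all $m$ and $n$.

For $y_n\to y$, construct $z'$ in the same way along a further subsequence. Then

$$
|K_m(x_n,y_n)|\le\sqrt{K_m(z,z)\,K_m(z',z')},
$$

and the right side is summable in $m$. Dominated convergence gives $K(x_n,y_n)\to K(x,y)$ along this subsequence. Every subsequence has such a further subsequence, so $K$ is continuous. ∎

## Appendix B. Normalized kernels and proof of Theorem 4

Let $c_n^2$ be the value of $K(\sigma,\sigma)$ for a constant sequence with last index $n$. Put $K'(\sigma,\tau)=K(\sigma,\tau)/(c_nc_{n'})$. This is a distance rule $F'(D)$ with the same normalization as $K$. We show that it is stable.

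*Paths on a sphere.* Fix a rational $R>0$. The Gram rule $K_R$ from the proof of Theorem 3 was constructed without using stability, and it is continuous on the closed ball of radius $\sqrt R$. Let $\Phi$ be its feature map (4.1). Letting $\lambda\uparrow1$ in

$$
K_R(\lambda\sigma,\lambda\sigma)=\sum_m\lambda^{2m}|\Phi_m(\sigma)|^2
$$

shows that (4.1) is a feature map on the closed ball too.

A linear contraction $T$ induces the contraction $\Gamma(T)=\bigoplus_mT^{\otimes m}\otimes I$, and $\Gamma(T)\Phi(\sigma)=\Phi(T\sigma)$. If $T$ is a positive multiple of an isometry, then $\Gamma(T)$ is injective.

Write $c(z,s)=|\Phi(z(s))|$. On the sphere of radius $\sqrt R$ we have $K_R(\sigma,\tau)=K(\sigma/\sqrt2,\tau/\sqrt2)$. Since $L=1$ on the diagonal, the unit vectors $\Phi(z(s))/c(z,s)$ of a path $z$ on this sphere are Cauchy as the mesh tends to zero. Their limit $\Omega(z)$ is continuous in $z$, because $L$ is continuous. For every contraction $T$,

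$$
\frac{c(Tz,s)}{c(z,s)}\longrightarrow|\Gamma(T)\Omega(z)|. \tag{B.1}
$$

Let $x,y$ be paths on the sphere and put $z=\sqrt{1-\epsilon^2}\,x\oplus\epsilon y$. Let $P$ be the projection onto the first summand. As $\epsilon\to0$,

$$
|\Gamma(P)\Omega(z)|\to|\Gamma(P)\Omega(x\oplus0)|=1 .
$$

Fix $\epsilon\in(0,1)$ for which this norm is positive. By (B.1), each factor in

$$
\frac{c(y,s)}{c(x,s)}=\frac{c(y,s)}{c(\epsilon y,s)}\cdot\frac{c(\epsilon y,s)}{c(z,s)}\cdot\frac{c(z,s)}{c(Pz,s)}\cdot\frac{c(\sqrt{1-\epsilon^2}\,x,s)}{c(x,s)}
$$

has a finite limit. Exchanging $x$ and $y$ shows that the limit of the left side is positive.

Now take $x$ constant. We conclude that $K'(y(s),y(s))$ has a finite positive limit for every path $y$ on a sphere $\{|a|^2=R/2\}$.

*Stability of $K'$.* Let $x$ be any path. We may take it orthogonal to a unit vector $v$. By continuity, there is a rational $\delta>0$ with $L(x,x+\sqrt\delta\,v)>0$. For $\sigma=x(s)$ and a fixed large $q$, equation (6.1) gives

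$$
K'(\sigma,\sigma)\;\widehat K(\sigma,\sigma+\sqrt\delta\,v)=F'(D_{\sigma\sigma}+\delta)=K'(\iota_1\chi_+\sigma,\ \iota_2\chi_-\sigma).
$$

The sequences on the right are samples of two fixed paths on the sphere $\{|a|^2=(q+\delta)/2\}$. So the right side stays bounded as the mesh tends to zero. The second factor on the left has a positive limit, and hence $K'$ is stable.

*Conclusion.* Let $\Psi$ be the weak limit that Theorem 3 provides for $K'$. On each sphere $\{|a|^2=R/2\}$, the rule $K'$ has a sampling limit with positive diagonal. There we therefore have

$$
L(x,y)=\frac{\langle\Psi(x),\Psi(y)\rangle}{|\Psi(x)|\,|\Psi(y)|},
$$

which depends only on the $\approx$-classes of $x$ and $y$.

For arbitrary paths, (6.3), continuity of $L$ and its invariance under joint translations give

$$
L(x,y)=\lim_{q\to\infty}L\big(\sqrt{q/2}\;\varphi_q\circ x,\ \sqrt{q/2}\;\varphi_q\circ y\big).
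$$

The paths on the right lie on the sphere with $R=q$. Lemma 3.2 completes the proof. ∎

## References

[1] T. Ando and M.-D. Choi. Non-linear completely positive maps. In *Aspects of Positivity in Functional Analysis*, 3–13. North-Holland, 1986.

[2] W. Arveson. Nonlinear states on C\*-algebras. *Contemporary Mathematics* 62:283–343, 1987.

[3] D. Beltiţă and K.-H. Neeb. Nonlinear completely positive maps and dilation theory for real involutive algebras. arXiv:1411.6398, 2014.

[4] M. Blondel, A. Mensch and J.-P. Vert. Differentiable divergences between time series. *AISTATS*, 2021.

[5] M. Bożejko and R. Speicher. An example of a generalized Brownian motion. *Communications in Mathematical Physics* 137:519–531, 1991.

[6] A. Brunel and L. Sucheston. On B-convex Banach spaces. *Mathematical Systems Theory* 7:294–299, 1974.

[7] T. Cass, T. Lyons and X. Xu. General signature kernels. arXiv:2107.00447, 2021.

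[8] I. Chevyrev and H. Oberhauser. Signature moments to characterize laws of stochastic processes. *Journal of Machine Learning Research* 23, 2022.

[9] Y. Cho and J. Jang. Better than a perfect match? When soft-DTW divergences reward distortion. arXiv:2612.28056, 2026.

[10] M. Cuturi, J.-P. Vert, Ø. Birkenes and T. Matsui. A kernel for time series based on global alignments. *ICASSP*, 2007.

[11] J. Diehl, K. Ebrahimi-Fard and N. Tapia. Time-warping invariants of multidimensional time series. *Acta Applicandae Mathematicae* 170:265–290, 2020.

[12] C. H. FitzGerald, C. A. Micchelli and A. Pinkus. Functions that preserve families of positive semidefinite matrices. *Linear Algebra and its Applications* 221:83–102, 1995.

[13] B. Hambly and T. Lyons. Uniqueness for the signature of a path of bounded variation and the reduced path group. *Annals of Mathematics* 171:109–167, 2010.

[14] D. Haussler. Convolution kernels on discrete structures. Technical report, UC Santa Cruz, 1999.

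[15] F. J. Király and H. Oberhauser. Kernels for sequentially ordered data. arXiv:1601.08169, 2016.

[16] T. Lyons. On the non-existence of path integrals. *Proceedings of the Royal Society of London A* 432:281–290, 1991.

[17] P.-F. Marteau and S. Gibet. On recursive edit distance kernels with application to time series classification. arXiv:1005.5141.

[18] W. Rudin. Positive definite sequences and absolutely monotonic functions. *Duke Mathematical Journal* 26:617–622, 1959.

[19] I. J. Schoenberg. Metric spaces and completely monotone functions. *Annals of Mathematics* 39:811–841, 1938.

[20] I. J. Schoenberg. Positive definite functions on spheres. *Duke Mathematical Journal* 9:96–108, 1942.

[21] K. Shin and T. Kuboyama. A generalization of Haussler's convolution kernel: mapping kernel. *ICML*, 2008.

[22] L. C. Young. An inequality of the Hölder type, connected with Stieltjes integration. *Acta Mathematica* 67:251–282, 1936.
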